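\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\depth}{depth}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Least Order of a Leader-to-Target Transfer Function in Undirected Distance-Information Preserving Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much of a network can be hidden from an experiment that excites one node and measures one node. If the state matrix is distance-information preserving, the relative degree of the transfer function is fixed by the graph, but its order is not. We give a lower bound on the order in terms of the distances to the two nodes. For connected undirected graphs we prove that the bound is exact, and we characterize the pairs of graphs that can share a transfer function. In a 2-connected graph, suitable positive symmetric weights and diagonal entries hide everything except a shortest path between two given distinct nodes. We also obtain a necessary and sufficient condition for strong target control of two nodes in an undirected tree.
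\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} graph of a dynamical network is often known when its weights are not. Strong structural analysis therefore looks for properties shared by all state matrices that fit the graph. Controllability in this sense is characterized by zero forcing \cite{zeroforce}. Control of a set of target nodes \cite{gao} was studied from the same point of view in \cite{Nima}.

Van Waarde, Camlibel and Trentelman \cite{waarde} investigated target control for the class of distance-information preserving matrices, in which the contributions of the shortest paths between two nodes never cancel. For such a matrix, the relative degree of the transfer function from a leader to a target is their distance plus one. As a consequence, one leader controls targets that lie at different distances from it. Distances also give lower bounds on the dimension of the controllable subspace \cite{zhang}, \cite{yaz1}, \cite{yaz2}; see \cite{survey} for a recent survey.

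We ask what else such a transfer function has to reveal about the graph. The natural candidate is its order, which counts the modes that are both excited by the leader and visible at the target. Related ranks are used to estimate the size of a network from data \cite{haehne}, \cite{porfiri}. Structured systems theory describes the behaviour for generic weights \cite{dion}, and minimal orders for a prescribed dynamical structure function are studied in \cite{yuan}. The worst case over the weights of a given graph does not seem to have been considered. The bounds on the controllable subspace do not settle it, since controllable modes may be invisible at the target. The only earlier lower bound that we know is the relative degree.

We obtain four results. The first is a lower bound on the order, valid for every directed graph and every distance-information preserving matrix. The second, and main, result is that for connected undirected graphs the possible orders are exactly the integers from this bound up to the number of nodes. Two such graphs can share a transfer function if and only if their leader-to-target distances agree and their ranges of orders overlap. Here, as in \cite{waarde}, weights may be negative and nonsymmetric. The third result is that, between distinct nodes of a 2-connected graph, the order of a shortest path is attained by a symmetric matrix with positive edge weights. The fourth is an exact criterion for strong target control of two nodes in an undirected tree, with any leader set. This solves the characterization problem of \cite{waarde} in that case, including equidistant targets.

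Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} formulates the problems. Section \ref{sec:main} contains the results with their proofs, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $G=(V,E)$ be a simple directed graph with $n$ vertices. We call $G$ \emph{undirected} if $(u,v)\in E$ implies $(v,u)\in E$. A shortest path from $u$ to $v$ is a \emph{geodesic}, and its length is $d(u,v)$. A connected undirected graph is \emph{2-connected} if it has at least three vertices and stays connected when any one vertex is deleted.

\subsection{Distance-information preserving matrices}
The \emph{graph of} a real square matrix $X$ has an arc $(u,v)$, for $u\ne v$, exactly when $X_{vu}\neq0$. The matrices with graph $G$ form the class $\Q(G)$. Their diagonals are unrestricted. If $d(u,v)<\infty$, let
\[
\gamma_X(u,v)=(X^{d(u,v)})_{vu}.
\]
This is the sum, over all geodesics from $u$ to $v$, of the product of the entries along the geodesic. The same entry of $X^j$ is zero for $j<d(u,v)$.

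\begin{dfn}[\cite{waarde}]
The class $\Q_d(G)$ of \emph{distance-information preserving} matrices consists of those $X\in\Q(G)$ for which all the numbers $\gamma_X(u,v)$ are nonzero.
\end{dfn}

Matrices in $\Q(G)$ with positive weights on the arcs belong to $\Q_d(G)$. For a tree, $\Q_d(G)=\Q(G)$.

\subsection{Transfer functions}
Fix a leader $r$ and a target $t$, possibly equal, with $\ell:=d(r,t)<\infty$. Let $e_v$ be the unit vector of vertex $v$. The system $\dot x=Xx+e_ru$ with output $e_t^Tx$ has transfer function
\[
g_X(s)=e_t^T(sI-X)^{-1}e_r .
\]
More generally, a triple $(M,b,c)$ has transfer function $c^T(sI-M)^{-1}b$. When the matrix is clear, we write
\[
R=(sI-X)^{-1},\qquad f_v=R_{vr},\qquad z_v=R_{tv}.
\]
For $X\in\Q_d(G)$ and $d(u,v)<\infty$, the function $R_{vu}$ is nonzero and has relative degree $d(u,v)+1$.

The \emph{order} of $g_X$ is the degree of its denominator in lowest terms. It is at most $n$, and it equals the rank of the infinite Hankel matrix with entries $e_t^TX^{i+j}e_r$.

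\section{Problem statement}\label{sec:problem}
Every $g_X$ with $X\in\Q_d(G)$ has order between $\ell+1$ and $n$. We want to know which of these values occur, and to what extent $g_X$ distinguishes one graph from another.

\begin{problem}\label{p1}
Given $(G;r;t)$, determine the orders of the functions $g_X$ with $X\in\Q_d(G)$.
\end{problem}

\begin{problem}\label{p2}
Given $(G;r;t)$ and $(G';r';t')$, decide whether $g_X=g_{X'}$ for some $X\in\Q_d(G)$ and $X'\in\Q_d(G')$.
\end{problem}

The second problem arises in target control: two targets that respond identically to a common signal cannot be steered independently. We solve both problems for connected undirected graphs.

\section{Main results}\label{sec:main}
Section \ref{sec:lower} gives the lower bound. The solutions to Problems \ref{p1} and \ref{p2} are stated in Section \ref{sec:exact} and proved in Sections \ref{sec:regular} to \ref{sec:proof}. Positive symmetric weights are treated in Section \ref{sec:positive}, and target control in Section \ref{sec:target}.

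\subsection{A lower bound on the order}\label{sec:lower}
For $v\in V$ define
\begin{align*}
\delta(v)&=d(r,v)+d(v,t),\\
W(v)&=\{u\in V\mid \delta(u)\le\delta(v)\}.
\end{align*}
One may think of $W(v)$ as the filled ellipse through $v$ with foci $r$ and $t$. Put
\begin{equation}\label{mu}
\mu(G;r;t)=\max\Big\{\ell+1,\ \max_{v}\big(\delta(v)+2-|W(v)|\big)\Big\},
\end{equation}
where $v$ ranges over the vertices with $\delta(v)<\infty$. Two breadth-first searches suffice to compute this number.

\begin{theorem}\label{thm:lower}
Let $G$ be a directed graph with $d(r,t)<\infty$. For every $X\in\Q_d(G)$, the order of $g_X$ is at least $\mu(G;r;t)$.
\end{theorem}

The proof applies the triangularity argument of \cite{zhang} from both ends.

\begin{proof}
The relative degree gives the bound $\ell+1$. Fix $v$ with $a=d(r,v)$ and $b=d(v,t)$ finite. For $0\le i\le b$ and $0\le j\le a$, consider the Hankel entries
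\[
e_t^TX^{i+j}e_r=\sum_{u}(X^i)_{tu}(X^j)_{ur}.
\]
A nonzero term has $d(r,u)\le a$ and $d(u,t)\le b$, so that $u\in W(v)$. This Hankel block is therefore a product $OC$, where $O_{iu}=(X^i)_{tu}$ and $C_{uj}=(X^j)_{ur}$ for $u\in W(v)$.

A geodesic from $r$ to $v$ lies in $W(v)$. The rows of $C$ indexed by its vertices form a triangular matrix with nonzero diagonal entries $\gamma_X(r,u)$. Thus $\rank C=a+1$. A geodesic from $v$ to $t$ likewise gives $\rank O=b+1$. By Sylvester's inequality, $\rank OC\ge a+b+2-|W(v)|$.
\end{proof}

It is not enough that $X$ preserves the distances from the leader. On the undirected 4-cycle with $r=t$ we have $\mu=2$. Take zero diagonal, weight $-1$ on one arc into $r$, and weight $1$ on all other arcs. Then every $\gamma_X(r,v)$ is nonzero, but $g_X=1/s$.

\subsection{Exact orders for undirected graphs}\label{sec:exact}
For undirected graphs, Theorem \ref{thm:lower} describes the only obstruction.

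\begin{theorem}\label{thm:orders}
Let $G$ be a connected undirected graph with $n$ vertices. The orders of the functions $g_X$ with $X\in\Q_d(G)$ are exactly the elements of
\[
\mathcal I(G;r;t):=\{\mu(G;r;t),\ \mu(G;r;t)+1,\ \dots,\ n\}.
\]
\end{theorem}

\begin{theorem}\label{thm:same}
Let $G$ and $G'$ be connected undirected graphs with leaders $r,r'$ and targets $t,t'$. There exist $X\in\Q_d(G)$ and $X'\in\Q_d(G')$ with $g_X=g_{X'}$ if and only if $d(r,t)=d(r',t')$ and $\mathcal I(G;r;t)\cap\mathcal I(G';r';t')\neq\varnothing$.
\end{theorem}

\begin{example}
Let $r$ and $t$ be adjacent on a cycle with 11 vertices, and attach a pendant path with 10 further vertices. If the path is attached at the vertex opposite the edge $rt$, its far end has $\delta=30$ and $\mu=30+2-21=11$. The possible orders are $11,\dots,21$. If it is attached at $r$, then $\mu=2$, and the whole network can respond exactly like a single edge.
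\end{example}

To prove the theorems, we start from a geodesic and add the other vertices in small, weakly coupled groups. A group of two or more vertices can always be tuned to contribute no pole. A single vertex can be hidden at a suitable zero of the network built so far. A combinatorial argument then shows that the number of single vertices left over is accounted for by \eqref{mu}.

\subsection{Regular realizations}\label{sec:regular}
Cancellations made early in the construction must survive the later steps. We therefore keep track of a transversality property, in the spirit of the Jacobian method for inverse eigenvalue problems \cite{monfared}.

A \emph{profile} $\Pi$ consists of distinct real numbers $\lambda_1,\dots,\lambda_N$, with $N\ge\ell+1$, and nonzero real numbers $\rho_{\ell+1},\dots,\rho_N$. A strictly proper rational function \emph{fits} $\Pi$ if its poles are exactly the $\lambda_j$, all simple, and its residue at $\lambda_j$ is $\rho_j$ for $j>\ell$. At most one function of relative degree $\ell+1$ fits $\Pi$. Indeed, the difference of two such functions has order at most $\ell$ and is $O(s^{-\ell-1})$ at infinity.

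\begin{dfn}\label{def:regular}
Let $X$ be indexed by a vertex set containing $r$ and $t$. We call $X$ a \emph{regular realization} of $\Pi$, with gain $\kappa\neq0$, if the following hold.
\begin{enumerate}
\item[(a)] The graph of $X$ is strongly connected, and $X$ is distance-information preserving for that graph.
\item[(b)] On a neighbourhood of $(X,e_r,\kappa e_t)$ in the space of all real triples of this size, there is an analytic map $\Psi$ that vanishes at this point, and at each of whose zeros the transfer function fits $\Pi$.
\item[(c)] At this point, the derivative of $\Psi$ with respect to the \emph{tuning variables} is surjective. These are the gain, the diagonal entries, and the entries at which $X$ is nonzero.
\end{enumerate}
\end{dfn}

For a matrix on the path $r=v_0,\dots,v_\ell=t$ and an interval $J$ of indices, let $\chi_J$ be the characteristic polynomial of the corresponding principal submatrix, with $\chi_\varnothing=1$. If the matrix is irreducible and tridiagonal, Cramer's rule shows that, for $i\le k$, both $R_{v_iv_k}$ and $R_{v_kv_i}$ are nonzero constant multiples of
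\begin{equation}\label{green}
\chi_{[0,i)}\,\chi_{(k,\ell]}\,/\,\chi_{[0,\ell]}.
\end{equation}

\begin{lemma}\label{lem:path}
Some profile with $\ell+1$ poles has a regular realization $X_0$ on $v_0,\dots,v_\ell$ that is symmetric and tridiagonal with positive edge weights. It can be chosen such that the $\chi_J$ have simple real roots and are pairwise coprime.
\end{lemma}

\begin{proof}
Take distinct diagonal entries and small positive edge weights. Then the Jacobian of the eigenvalues with respect to the diagonal is invertible. An irreducible symmetric tridiagonal matrix has simple real eigenvalues, and its eigenvectors are nonzero at both ends. Of two distinct nonempty intervals, one has an endpoint outside the other. The diagonal entry at that endpoint moves all roots of one polynomial and none of the other. Hence a small generic change of the diagonal makes the $\chi_J$ pairwise coprime.

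By \eqref{green}, every eigenvalue is a pole of $g_{X_0}$, and this remains true for nearby triples. Take $\kappa=1$, and let $\Psi$ list the deviations of the eigenvalues and of the last residue from their values at $X_0$. The gain changes that residue and no eigenvalue, so (c) holds.
\end{proof}

We now add vertices $u_1,\dots,u_m$, with arcs $(p_j,u_j)$ and $(u_j,q_j)$, where $p_j$ and $q_j$ are old vertices. The enlarged matrix has the form
\begin{equation}\label{ext}
X^+=\begin{pmatrix}A&\eps B\\ C&\Lambda\end{pmatrix}.
\end{equation}
Here $A$ has the same graph as the old matrix, $B$ has columns $\beta_je_{q_j}$, $C$ has rows $e_{p_j}^T$, and $\Lambda=\diag(a_1,\dots,a_m)$.

\begin{lemma}\label{lem:ext}
Let $X$ be a regular realization of $\Pi$ with gain $\kappa$. Let $\lambda\in\mathbb R$ not be an eigenvalue of $X$, and put $\omega_j=f_{p_j}z_{q_j}$. Let $\xi_1,\dots,\xi_m$ be nonzero real numbers such that
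\[
\theta:=\kappa\sum_j\xi_j\omega_j(\lambda)\in\{0,1\}.
\]
If $m\ge2$, assume that $p_j=q_j$ and $\omega_j(\lambda)\ne0$ for all $j$. If $m=1$ and $\theta=0$, assume that $\lambda$ is a simple zero of $\omega_1$.

Then for all small $\eps\neq0$ there is a matrix \eqref{ext} that regularly realizes $\Pi$ if $\theta=0$, and $\Pi$ extended by the pole $\lambda$ with residue $\eps$ if $\theta=1$. Moreover, $(A,a_j,\beta_j)\to(X,\lambda,\xi_j)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Consider \eqref{ext} with $\eps=0$, $A=X$ and $\Lambda=\lambda I$. For a nearby matrix $M$, the spectrum has a part near that of $X$ and a part near $\lambda$. The two spectral subspaces are spanned by the block columns of a unique matrix
\[
S=\begin{pmatrix}I&Y\\Z&I\end{pmatrix},
\]
which is analytic in $M$. In this basis a triple $(M,b,c)$ splits into $(M_1,b_1,c_1)$ and $(M_2,b_2,c_2)$, and its transfer function is the sum of theirs.

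Apply this to $(X^+,e_r,\kappa'e_t)$ with $\kappa'$ near $\kappa$. We have
\[
C+\Lambda Z=ZM_1,\qquad AY+\eps B=YM_2 .
\]
At $\eps=0$ we get $Y=0$, $M_2=\Lambda$, $b_2=-Ze_r$ and $(M_1,b_1,c_1)=(A,e_r,\kappa'e_t)$. Since $c_2=\kappa'Y^Te_t$, the vector $c_2/\eps$ extends analytically to $\eps=0$. There the two relations give
\[
(b_2)_j=f_{p_j}(a_j),\qquad (c_2/\eps)_j=\kappa'\beta_jz_{q_j}(a_j),
\]
with $f$ and $z$ computed for $A$. Impose the equations
\begin{equation}\label{neweq}
\begin{gathered}
\Psi(M_1,b_1,c_1)=0,\qquad c_2^Tb_2=\theta\eps,\\
\frac{(M_2b_2)_j}{(b_2)_j}=\lambda\quad(j=1,\dots,m).
\end{gathered}
\end{equation}
The last line is omitted if $m=1$ and $\theta=0$. In all other cases its denominators are nonzero. For any triple, \eqref{neweq} forces the second summand of the transfer function to be $\theta\eps/(s-\lambda)$, so the sum fits the required profile.

On the family \eqref{ext}, divide the second equation by $\eps$. At $\eps=0$ the system becomes
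\begin{gather*}
\Psi(A,e_r,\kappa'e_t)=0,\\
\kappa'\sum_j\beta_jf_{p_j}(a_j)z_{q_j}(a_j)=\theta,\qquad a_j=\lambda,
\end{gather*}
with the same omission. It is solved by $(A,\kappa',a_j,\beta_j)=(X,\kappa,\lambda,\xi_j)$. Its Jacobian there is block triangular and surjective: use the old tuning variables for $\Psi$, the $a_j$ for the last equations, and $\beta_1$ for the middle one. If $m=1$ and $\theta=0$, use $a_1$ for the middle equation instead. The implicit function theorem gives solutions with surjective Jacobian for small $\eps$. For fixed $\eps\neq0$, the system \eqref{neweq} thus provides (b) and (c).

It remains to check (a). Strong connectivity is clear. A new vertex can be interior to a geodesic only if $m=1$. So for old vertices $u$ and $v$, the number $\gamma_{X^+}(u,v)$ equals $\gamma_A(u,v)$, or $\eps\beta_1\gamma_A(u,p_1)\gamma_A(q_1,v)$, or their sum. It is nonzero for small $\eps\ne0$. Every new vertex has one incoming and one outgoing arc, so the other geodesic sums are nonzero multiples of these.
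\end{proof}

We call such a step \emph{hidden} if $\theta=0$ and \emph{visible} if $\theta=1$. By (a), no $\omega_j$ vanishes identically. Hence a visible step, or a hidden step with $m\ge2$, is possible for all but finitely many $\lambda$. A hidden step with $m=1$ needs a \emph{good zero} of $f_{p_1}z_{q_1}$, by which we mean a simple real zero that is not an eigenvalue of the current matrix.

As $\eps\to0$, the old entries of the new resolvent $R^+$ converge to those of $R$, locally uniformly away from $\lambda$ and the eigenvalues of $X$. Furthermore, for old $v$,
\begin{equation}\label{newentries}
R^+_{u_jv}=\frac{R^+_{p_jv}}{s-a_j},\qquad R^+_{vu_j}=\frac{\eps\beta_jR^+_{vq_j}}{s-a_j}.
\end{equation}
Simple real zeros of real analytic functions are stable under such convergence. This gives the following \emph{persistence property} for small $\eps$. Each good zero of $f_pz_q$ other than $\lambda$ yields a nearby good zero of $f^+_pz^+_q$. The same holds with $u_j$ in place of $p$ if $p=p_j$, and with $u_j$ in place of $q$ if $q=q_j$. Nonvanishing near such a point persists as well.

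Once all vertices are present, the missing arcs can be filled in.

\begin{lemma}\label{lem:fill}
Let $X$ be a regular realization of $\Pi$ whose graph is a spanning subgraph of $G$. Then a nonzero multiple of $g_{\tilde X}$ fits $\Pi$ for some $\tilde X\in\Q_d(G)$.
\end{lemma}

\begin{proof}
Put a small weight $\eta_e$ on each missing arc $e$. By (c), we can choose the tuning variables analytically in $\eta$ such that $\Psi$ remains zero. Let $X(\eta)$ be the resulting matrix, with $X(0)=X$.

Fix $u$ and $v$, and group the geodesics of $G$ from $u$ to $v$ by the set $J$ of missing arcs that they use. Their total weight is
\[
\sum_J c_J(\eta)\prod_{e\in J}\eta_e .
\]
The arcs of $J$ occur in the order of their distance from $u$, and the pieces before, between and after them range over all geodesics of the graph of $X$ with the given ends. So $c_J(0)$ is a product of numbers $\gamma_X$, and it is nonzero by (a). The sets $J$ of least size contribute distinct monomials of least degree to the Taylor series. The total weight is therefore a nonzero analytic function of $\eta$. Choose $\eta$ outside the zero sets of these finitely many functions.
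\end{proof}

\subsection{Ordering the vertices}\label{sec:order}
The next lemma is a relative of Hu's theorem on scheduling with tree precedence constraints \cite{hu}. In a rooted forest, roots have depth one, and $\phi_j$ denotes the number of vertices of depth at most $j$.

\begin{lemma}\label{lem:forest}
Let $x_1,\dots,x_D$ be the path from a root to a deepest vertex of a rooted forest, and let $\sigma=\max_{0\le j\le D}(2j-\phi_j)$. The vertices other than $x_1,\dots,x_\sigma$ can be partitioned into a list of classes of size at least two, such that the parent of each of them, if it exists, is in an earlier class or among $x_1,\dots,x_\sigma$.
\end{lemma}

\begin{proof}
First let $\sigma=0$, so that $\phi_j\ge2j$ for $j\le D$. We use induction on $D$, the empty forest being trivial. If at least two vertices have depth $D$, let them form the last class. Otherwise, there is a leaf other than $x_D$, because $\phi_D\ge 2D$. Take a deepest one, of depth $j'$, and let it form the last class with $x_D$. All vertices of depth greater than $j'$ lie on the path. Hence for $j'\le j<D$,
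\[
\phi_j=\phi_D-(D-j)\ge2j+1 .
\]
In both cases the remaining forest has depth $D-1$ and satisfies the hypothesis.

Now let $\sigma>0$, and let $j^*$ be the least maximizer. Then $x_{j^*}$ is the only vertex of depth $j^*$. Exactly $\phi_{j^*}-j^*=j^*-\sigma$ vertices of depth at most $j^*$ lie off the path. Delete $x_1,\dots,x_\sigma$, and call a remaining vertex \emph{lateral} if it was not a descendant of $x_\sigma$. There are at most $j^*-\sigma$ lateral vertices, and all other depths drop by $\sigma$. So the new forest has depth $D-\sigma$.

Let $1\le j\le D-\sigma$. If some lateral vertex has new depth at least $j$, then its branch and the path together contain $2j$ vertices of new depth at most $j$. Otherwise there are at least $\phi_{j+\sigma}-\sigma\ge2j$ such vertices. The first case therefore applies to the new forest.
\end{proof}

From now on $G$ is connected and undirected, $\mu=\mu(G;r;t)$, and $P$ is a geodesic $r=v_0,\dots,v_\ell=t$. A path outside $P$ is \emph{attached at} $v_i$ if its first vertex is adjacent to $v_i$. Its \emph{end} is its last vertex, or $v_i$ if the path is empty.

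\begin{lemma}\label{lem:decomp}
There are indices $i\le k$ such that $V\setminus P$ can be partitioned into the following parts, each possibly empty:
\begin{enumerate}
\item paths $Q_1$ and $Q_2$, attached at $v_i$ and $v_k$, with $n_1$ and $n_2$ vertices, where $|n_1-n_2|\le k-i$;
\item a path $x_1,\dots,x_\sigma$, with $x_1$ adjacent to the ends of $Q_1$ and $Q_2$, where $\sigma\le\mu-1+k-i$;
\item a list of classes of size at least two, in which every vertex has a neighbour in $P$, in parts 1) or 2), or in an earlier class.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(v)$ be the distance from $P$ to $v$, and let $\nu_j$ count the vertices with $1\le h\le j$. If $\nu_j\ge2j$ for all $j\le\max h$, apply Lemma \ref{lem:forest} to a breadth-first forest on $V\setminus P$ with depth function $h$. Parts 1) and 2) are then empty, and we take $i=k=0$.

Otherwise let $j_0$ be least with $\nu_{j_0}<2j_0$. Then $\nu_{j_0}=2j_0-1$, and exactly one vertex $y$ has $h(y)=j_0$. It separates $P$ from all vertices with $h>j_0$.

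Take geodesics from $r$ and from $t$ to $y$. We may assume that they follow $P$ up to their last vertices on $P$, say $v_i$ and $v_k$. Let $x_1$ be the first vertex outside $P$ on the first geodesic that also lies on the second. Reroute the second along the first from $x_1$ on. Outside $P$, the geodesics now consist of disjoint paths $Q_1$ and $Q_2$, followed by a common path $x_1,\dots,x_\tau=y$. We have
\[
i+n_1+1=d(r,x_1)\le k+n_2+1 .
\]
Together with the analogous inequality for $t$, this gives $|n_1-n_2|\le k-i$.

Define a forest on $V\setminus(P\cup Q_1\cup Q_2)$ as follows. Let $x_1$ be a root and let $x_j$ be the parent of $x_{j+1}$ for $j<\tau$. Every other vertex selects a neighbour at which $h$ is smaller by one. That neighbour is its parent if it belongs to the forest, and otherwise the vertex is a root. Call the tree with root $x_1$ the \emph{main tree}. On the main tree,
\begin{equation}\label{hdepth}
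h(v)\ge j_0-\tau+\depth(v).
\end{equation}
Indeed, this holds for $x_1,\dots,x_\tau$ by the triangle inequality, and the other vertices inherit it from their parents.

The proper descendants of $y$ are exactly the vertices with $h>j_0$. Since $j_0\le n_1+\tau$ and $j_0\le n_2+\tau$, the number of forest vertices outside the main tree is at most
\[
2j_0-1-n_1-n_2-\tau\le\tau-1 .
\]
By this count and \eqref{hdepth}, only $y$ and its descendants have depth at least $\tau$. We can therefore extend our path to a path $x_1,\dots,x_D$ that ends in a deepest vertex. By Lemma \ref{lem:forest}, it remains to show that
\begin{equation}\label{goal}
2j-\phi_j\le\mu-1+k-i\qquad(0\le j\le D).
\end{equation}

Let $j\ge\tau$. A vertex of depth $j$ is at distance $j-\tau$ from $y$, and its geodesics to $r$ and $t$ pass through $y$. Its value of $\delta$ is thus
\[
(i+n_1+j)+(\ell-k+n_2+j).
\]
This increases with $j$, so $|W(x_j)|\le\ell+1+n_1+n_2+\phi_j$. Taking $v=x_j$ in \eqref{mu} gives \eqref{goal}.

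Let $j<\tau$. We may assume $\phi_j<2j$, so that no vertex outside the main tree has depth greater than $j$. By \eqref{hdepth}, the vertices with depth in $(j,\tau]$ satisfy $j'<h\le j_0$, where $j'=\max\{0,j_0-\tau+j\}$. By minimality of $j_0$,
\[
\phi_\tau-\phi_j\le\nu_{j_0}-\nu_{j'}<2(j_0-j')\le2(\tau-j).
\]
Hence $2j-\phi_j<2\tau-\phi_\tau$, and \eqref{goal} follows from the case $j=\tau$.
\end{proof}

\subsection{Construction of the matrices}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:orders}]
By Theorem \ref{thm:lower}, it suffices to attain each $N\in\mathcal I(G;r;t)$. Take the partition of Lemma \ref{lem:decomp}. Transposing $X$ while interchanging $r$ and $t$ preserves $\Q_d(G)$, $g_X$ and $k-i$, so we may assume $n_1\ge n_2$.

Start from the matrix $X_0$ of Lemma \ref{lem:path} on $P$. Let $p$ and $q$ be the ends of the parts of $Q_1$ and $Q_2$ added so far, so that initially $p=v_i$ and $q=v_k$. By \eqref{green}, the product $f_pz_q$ has $\ell-i+k$ good zeros, namely the roots of $\chi_{(i,\ell]}\chi_{[0,k)}$. We apply Lemma \ref{lem:ext} in four stages, each time with $\eps$ small enough for the persistence property.

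\emph{Stage 1.} We add the first $n_1-n_2$ vertices of $Q_1$ one at a time by hidden steps, without losing good zeros of $f_pz_q$. If this stage is nonempty, then $k>i$. By \eqref{green}, $f_p$ then has $\ell-i\ge n_1-n_2$ good zeros at which $z_p$, $z_q$ and $R_{pq}$ do not vanish. Let $\lambda$ be one of them, and add the next vertex $u$ with $p_1=q_1=p$. By \eqref{newentries}, the other such zeros persist with the same properties for $u$. All good zeros of $f_pz_q$ other than $\lambda$ persist too.

We claim that $f_u^+z_q^+$ also has a good zero near $\lambda$. Compute $R$, $f$ and $z$ for the block $A$ of \eqref{ext}, and put $\Theta=s-a_1-\eps\beta_1R_{pp}$. The Schur complement formula gives
\begin{gather*}
g_{X^+}=g_A+\eps\beta_1\frac{z_pf_p}{\Theta},\qquad f_u^+=\frac{f_p}{\Theta},\\
z_q^+=\frac{\Theta z_q+\eps\beta_1z_pR_{pq}}{\Theta}.
\end{gather*}
The only eigenvalue of $X^+$ near $\lambda$ is the simple zero $\lambda'$ of $\Theta$. The step is hidden, so $g_{X^+}$ has no pole near $\lambda$. Thus $f_p(\lambda')=0$, and $f_u^+$ has neither a zero nor a pole near $\lambda$. The numerator of $z_q^+$ has a simple real zero near $\lambda$, and this zero differs from $\lambda'$ because $z_pR_{pq}$ does not vanish there. This proves the claim.

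\emph{Stage 2.} We add the remaining vertices of $Q_1$ and $Q_2$ in $n_2$ hidden steps, each of which extends both paths by one vertex. Choosing $\lambda$ different from the good zeros, we retain $\ell-i+k$ good zeros of $f_pz_q$.

\emph{Stage 3.} We add $x_1,\dots,x_\sigma$ one at a time. For $x_1$ we take $(p_1,q_1)=(p,q)$, and for $x_{j+1}$ we take $p_1=q_1=x_j$. A hidden step uses one good zero and passes the others on to the product $fz$ at the new vertex. So the first $\min\{\sigma,\ell-i+k\}$ steps can be hidden. We make the others visible. Their number is
\[
\max\{0,\ \sigma-(\ell-i+k)\}\le\mu-\ell-1 .
\]

\emph{Stage 4.} We add each class of part 3) by a hidden step, joining every vertex to a neighbour that is already present.

This plan has at most $\mu-\ell-1$ visible steps. To increase their number by one, consider the last step that is not a visible step with $m=1$. If it is hidden, make it visible. Otherwise, split off one of its vertices as a separate visible step. All remaining hidden steps precede the change, so they are unaffected. This can be repeated until there are $n-\ell-1$ visible steps. Hence there is a plan with exactly $N-\ell-1$ of them.

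Such a plan produces a regular realization of a profile with $N$ poles, whose graph is a spanning subgraph of $G$. Lemma \ref{lem:fill} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:same}]
Necessity follows by comparing relative degrees and orders. Conversely, let $N$ belong to both intervals. Run the preceding construction for both graphs, starting from the same $X_0$ and the same profile. Each run has $N-\ell-1$ visible steps. A visible step admits all but finitely many $\lambda$ and all small $\eps\ne0$, so we may use the same $\lambda$ and $\eps$ in the $j$th visible step of both runs.

We obtain $X\in\Q_d(G)$ and $X'\in\Q_d(G')$ such that nonzero multiples of $g_X$ and $g_{X'}$ fit the same profile. Both have relative degree $\ell+1$, so they are proportional. If $\ell=0$, both are asymptotic to $1/s$ and hence equal. If $\ell\ge1$, rescaling the state of $t$ makes them equal, and this diagonal similarity preserves $\Q_d(G)$.
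\end{proof}

\subsection{Positive symmetric weights}\label{sec:positive}
The construction above may use negative and nonsymmetric weights. For distinct vertices of a 2-connected graph, the least order is attained without them.

\begin{theorem}\label{thm:positive}
Let $G$ be a 2-connected undirected graph and let $r\neq t$. There is a symmetric $X\in\Q(G)$ with positive edge weights such that
\[
g_X(s)=\frac{c}{(s-\lambda_1)\cdots(s-\lambda_{\ell+1})}
\]
for some $c\ne0$ and distinct real $\lambda_j$. A transfer function of this form also occurs for $X=-L$, where $L$ is a Laplacian of $G$ with positive, possibly nonsymmetric, weights.
\end{theorem}

We use the following result of Lempel, Even and Cederbaum \cite{lempel}. If $ab$ is an edge of a 2-connected graph, then the vertices can be ordered with $a$ first and $b$ last, such that every other vertex has both an earlier and a later neighbour.

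\begin{proof}
We grow a spanning tree from $P$ by adding leaves. The \emph{foot} of a vertex is the vertex of $P$ nearest to it in this tree.

Let $K$ be a component of $G-P$. It has at least two neighbours on $P$. Call one of them $a$, identify the others to a vertex $b$, and add the edge $ab$. The resulting graph on $K\cup\{a,b\}$ is 2-connected, so it has an ordering as above. Add the vertices of $K$ in pairs, working inwards from both ends of this ordering. Join the first vertex of each pair to an earlier neighbour and the second to a later one. Then the two have different feet. If $|K|$ is odd, a middle vertex remains, and it can be given either of two different feet. The middle vertices of all components, if there are any, form a last class. If this class has at least two vertices, choose their feet not all equal.

We add all these classes by hidden steps with $\eps>0$ and $\xi_j>0$, starting from $X_0$. Before each step we maintain the following property: whenever $p$ and $p'$ have different feet, $f_pz_p$ has a good zero at which $f_{p'}z_{p'}$ does not vanish. It holds initially by \eqref{green} and Lemma \ref{lem:path}, as $\ell\ge1$. It persists if $\lambda$ avoids these finitely many zeros.

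In a class with $m\ge2$, some $\omega_j$ therefore changes sign at a point where another does not. So there is an interval of admissible $\lambda$ on which the $\omega_j(\lambda)$ are nonzero and take both signs. For such $\lambda$, the equation $\sum_j\xi_j\omega_j(\lambda)=0$ has a positive solution. If the last class has $m=1$, use a good zero and $\xi_1=1$.

This gives a regular realization of a profile with $\ell+1$ poles, with positive weights on a spanning tree. For every matrix $A$ with positive weights on this tree, there is a positive diagonal matrix $\Delta(A)$, analytic in $A$, for which $\Delta(A)^{-1}A\Delta(A)$ is symmetric. Let $F$ be the adjacency matrix of the edges outside the tree. By Definition \ref{def:regular}(c) and the implicit function theorem, for small $\eta>0$ we can adjust $A$ and the gain such that $\Psi$ vanishes at
\[
A+\eta\,\Delta(A)F\Delta(A)^{-1}.
\]
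This matrix is diagonally similar to a symmetric $X\in\Q(G)$ with positive edge weights. The function $g_X$ has $\ell+1$ simple real poles and relative degree $\ell+1$, as required.

Finally, let $\psi$ be a positive eigenvector for the largest eigenvalue $\lambda^*$ of $X$. Then $L=\diag(\psi)^{-1}(\lambda^*I-X)\diag(\psi)$ has zero row sums, so it is a weighted Laplacian. The function $g_{-L}$ is a shifted multiple of $g_X$.
\end{proof}

\subsection{Target control of two nodes in a tree}\label{sec:target}
Let $V_L$ be a nonempty leader set and $V_T$ a target set. Following \cite{Nima}, \cite{waarde}, $(G;V_L;V_T)$ is \emph{targeted controllable} with respect to $\Q_d(G)$ if the system with inputs at $V_L$ and outputs at $V_T$ is output controllable for every $X\in\Q_d(G)$. Equivalently, the rows $(R_{vu})_{u\in V_L}$, for $v\in V_T$, are always linearly independent over $\mathbb R$.

\begin{theorem}\label{thm:tree}
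Let $G$ be an undirected tree with nonempty leader set $V_L$, and let $V_T=\{t_1,t_2\}$ with $t_1\neq t_2$.
\begin{enumerate}
\item If some leader has different distances to $t_1$ and $t_2$, then $(G;V_L;V_T)$ is targeted controllable with respect to $\Q_d(G)$.
\item Otherwise, the path from $t_1$ to $t_2$ has a middle vertex $w$. Let $G_j=(V_j,E_j)$ be the component of $G-w$ containing $t_j$, and let $r_j\in V_j$ be adjacent to $w$. Then $(G;V_L;V_T)$ is targeted controllable with respect to $\Q_d(G)$ if and only if
\[
\mu(G_1;r_1;t_1)>|V_2|\quad\text{or}\quad\mu(G_2;r_2;t_2)>|V_1|.
\]
\end{enumerate}
\end{theorem}

Part 1) is known from \cite{waarde} and is included to make the criterion complete.

\begin{proof}
In case 1), the two rows have nonzero entries of different relative degrees in one column.

In case 2), the path from any leader $u$ to the targets first meets the path between them at a vertex equidistant from both. This vertex is $w$, so $u\notin V_1\cup V_2$. Let $X_j$ be the principal submatrix of $X$ on $V_j$, and let $g_j$ be its transfer function from $r_j$ to $t_j$. The rows of $(sI-X)R=I$ indexed by $V_j$ give
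\[
R_{t_ju}=g_j\,X_{r_jw}\,R_{wu}\qquad(u\in V_L).
\]
Since $X_{r_jw}R_{wu}\ne0$, the two rows are dependent exactly when $g_1$ and $g_2$ are proportional. The matrices $X_j$ range independently over $\Q_d(G_j)$, and $d(r_1,t_1)=d(r_2,t_2)$. By Theorems \ref{thm:orders} and \ref{thm:same}, proportionality is impossible exactly when the intervals $\mathcal I(G_j;r_j;t_j)$ are disjoint.
\end{proof}

\begin{example}
Consider a path whose only leader has $a$ vertices on one side and $b\ge a$ on the other. Place a target on each side, at distance $k$ with $1\le k\le a$. The leader forces no vertex and the targets are equidistant, so the sufficient condition of \cite{waarde} does not apply. The two values of $\mu$ are $\max\{k,a-k+1\}$ and $\max\{k,b-k+1\}$. By Theorem \ref{thm:tree}, the network is targeted controllable if and only if $b-a\ge k$.
\end{example}

\section{Conclusions}\label{sec:concl}
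For distance-information preserving matrices on a connected undirected graph, the orders of the transfer function from one leader to one target form an interval. Its lower end is given by the distance formula \eqref{mu}. This interval and the leader-to-target distance decide whether two such graphs can share a transfer function. The result led to an exact criterion for two targets in an undirected tree. For distinct nodes of a 2-connected graph, the least order is that of a geodesic, and it is attained with positive symmetric weights.

For directed graphs the bound holds but need not be exact. A directed cycle with $n\ge3$ vertices and $r=t$ has $\mu=2$, while its order is always $n$. An exact formula for directed graphs remains open, as does the least order for symmetric matrices on graphs with cut vertices.

\end{document}
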